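# How Long a Load Pattern Can Delay Privacy in Boundedly Perturbed Diffusions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang and Wu model meter data by a diffusion in a quadratic potential with a bounded perturbation, driven by a time-dependent load pattern. We ask how long a pattern common to both neighboring inputs can keep the initial state visible in a single later sample. Let $h$ bound the oscillation of the perturbation, with no quantitative bound on its derivatives, and let $A$ bound the amplitude of the pattern. We show that the worst-case time constant of the Rényi privacy loss is at most $\exp((\Gamma+o(1))A^2)$ as $A\to\infty$, where $\Gamma=\frac18\sinh^2(h/2)\tanh^2(h/2)$. In every dimension $d\ge2$ this exponent is attained up to an absolute factor, so the time constant is doubly exponential in $h$ once $A$ is large. For scalar data the exponent is of order $\min(\Gamma,1)A^2$. For $d\ge3$ the constant $1/8$ is optimal, being attained as $h\to0$. In particular, the pattern-independent guarantee stated by Wang and Wu for bounded perturbations fails for every $h>0$. We give a replacement.**

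***Index Terms*—Rényi Differential Privacy, Stochastic Differential Equation, Brownian Ratchet, Holley–Stroock Perturbation**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| RDP | Rényi differential privacy |
| SDE | stochastic differential equation |
| TV | total variation distance |
| $F,\ h$ | perturbation of the potential, and bound on its oscillation |
| $g,\ A$ | load pattern, and bound on its amplitude |
| $\theta$ | $\tanh(h/2)$ |
| $\Gamma$ | $\theta^4/(8(1-\theta^2))=\frac18\sinh^2(h/2)\tanh^2(h/2)$ |
| $\Gamma_d$ | $\Gamma$ if $d\ge2$, and $\min(\Gamma,1)$ if $d=1$ |
| $\tau_d(h,A)$ | worst-case memory time in dimension $d$ |

## I. INTRODUCTION

A noisy system forgets where it started, and this forgetting can serve as a privacy guarantee. Wang and Wu [1] develop the idea for electricity data. Their low resolution model combines a deterministic load pattern with a restoring force, whose potential is quadratic up to a bounded perturbation.

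Each ingredient is harmless alone. Without the perturbation, the pattern only translates the output. Without the pattern, the Holley–Stroock principle [2] bounds the relaxation time by $e^h$. Lemma 2 of [1] states that this bound survives when both are present, whatever the pattern.

It does not, because a rough potential can rectify an oscillating pattern into a steady force. This force can create a second stable state, in which the system stores information about its starting point. We determine how long such storage can last.

### A. Related Works

Three lines of research are close to this question.

The first derives privacy from functional inequalities. Chourasia *et al.* [3] obtain RDP bounds from a log-Sobolev inequality along the dynamics. Li *et al.* [4] prove such an inequality for an unforced diffusion with a bounded perturbation. Both results are used in [1].

The second treats time-dependent drifts. Reflection coupling [5] and the time-uniform log-Sobolev inequalities of Monmarché *et al.* [6] need quantitative control of derivatives of the potential. Habring and Zach [7] and Xin *et al.* [8] bound the divergence from the instantaneous Gibbs law. Under a persistent pattern their bounds retain a tracking error, so they do not show that two solutions merge. To our knowledge, no forgetting rate depending only on $d$, $h$ and $A$ was available.

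The third studies transport by unbiased forcing. Rectification is the classical rocking ratchet effect [9], [10], and ratchet currents obey entropic bounds [11]. Huang and Kumagai [12] show that uniformly elliptic time-dependent conductances can produce ballistic motion. Saloff-Coste and Zúñiga [13] study whether merging times are stable under time-inhomogeneous perturbations. The ratchet mechanism is therefore known. What we add is its worst-case strength, with matching bounds on the memory it creates.

### B. Our Contributions

- *A guarantee for every bounded pattern:* In every dimension, the memory time is at most $K e^{(\Gamma_d+\varepsilon)A^2}$, where $K$ depends only on $d,h,\varepsilon$ (Theorem 1).
- *Matching patterns:* For $A$ above an absolute multiple of $\theta^{-2}$, the memory time is at least $e^{c\Gamma_dA^2}$, with $c$ absolute (Theorem 2).
- *The optimal constant:* For $d\ge3$, the coefficient of $A^2$ is asymptotic to $h^4/128$ as $h\to0$ (Theorem 3).

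Section II sets up the model. Section III gives the guarantee, Section IV gives the constructions, and Section V concludes. Proofs are in the Appendix.

## II. THE PRELIMINARIES

### A. Stochastic Differential Equation

We study the following process in $\mathbb R^d$, whose coordinates may represent several meters:
$$dx_t=\big(g(t)-x_t-\nabla F(x_t)\big)dt+\sqrt2\,dW_t,\qquad x_0\sim\mathcal N(m,4I).\tag{1}$$

**Definition 1.** *(Admissible Pair) For $h>0$ and $A\ge0$, a pair $(F,g)$ is admissible if $F$ is smooth with bounded derivatives of all orders, $\sup F-\inf F\le h$, and $g:\mathbb R\to\mathbb R^d$ is continuous with $|g|\le A$.*

**Remark:** For $d=1$, this is the model (12)–(15) of [1]. Multiply its state by $2\sqrt{\lambda_0}$ and its time by $2\lambda_0/\beta$. A $C$-bounded perturbation then has $h=4\beta C$, and its pattern $g(D,\cdot)$ has $A=\beta\|g(D,\cdot)\|_\infty/\sqrt{\lambda_0}$. No estimate below depends on the bounds for the derivatives of $F$.

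### B. Privacy Preserving Mechanism

The mechanism releases one sample $x_t$. Let $p_t,p_t'$ be its laws under the inputs $(m,g)$ and $(m',g')$. Fix $\alpha>1$. The RDP loss [14] is
$$R_\alpha(t)=\frac1{\alpha-1}\log\int\Big(\frac{dp_t}{dp_t'}\Big)^\alpha dp_t'.$$

**Definition 2.** *(Memory Time) $\tau_d(h,A)$ is the infimum of all $\tau>0$ such that $R_\alpha(t)=O(e^{-t/\tau})$ as $t\to\infty$, for every admissible $(F,g)$, with $g'=g$, and for all $m,m'$.*

**Remark:** When the two patterns coincide, Lemma 2 of [1] asserts that $\tau_1(h,A)\le e^h$ for all $A$.

## III. GUARANTEE FOR EVERY PATTERN

### A. A Moving Baseline

The analysis follows a filtered copy of the pattern. Put
$$\lambda=\frac{\theta^2}{2-\theta^2},\qquad \kappa=1-\lambda,\qquad z(t)=\int_{-\infty}^t\kappa e^{-\kappa(t-r)}g(r)\,dr .$$
Call $f$ a *test function* if it is smooth, it and all its derivatives are bounded, and $\inf f>0$. For a terminal time $S$, set
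$$u(t,x)=\mathbb E[f(x_S)\mid x_{S-t}=x].$$
Each $u(t,\cdot)$ is again a test function.

**Lemma 1.** *Let $\varepsilon>0$, $s\in\{1,-1\}$ and $Q>0$, with $Q\le1/8$ if $s=1$. There is $T_0=T_0(h,\varepsilon)$ such that, for each $T\ge T_0$, the following holds with some $K=K(d,h,\varepsilon,Q,T)$. If $(F,g)$ is admissible and $s\log f(x)\le Q|x-z(S)|^2$ for all $x$, then*
$$s\log u(T,x)\le(\Gamma+\varepsilon)A^2+\varepsilon|x-z(S-T)|^2+K.$$

**Remark:** The case $s=1$ keeps the process near the baseline, and the case $s=-1$ makes any two solutions overlap. The proof uses the exponential weights of Davies [15]. It also subtracts a term that integrates by parts exactly, as in the translation method for composites [16]. The filter rate $\kappa$ is chosen so that the cross terms cancel.

### B. Privacy Guarantee

**Theorem 1.** *For all $d\ge1$, $h>0$ and $\varepsilon>0$ there is $K=K(d,h,\varepsilon)$ with the following property. Let $(F,g)$ and $(F,g')$ be admissible, with $g=g'$ after some time $t_*\ge0$. Put*
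$$T_*=Ke^{(\Gamma_d+\varepsilon)A^2},\qquad \mathcal S=\frac{|m-m'|^2}8+\frac14\int_0^{t_*}|g-g'|^2dt .$$
*Then, for $t\ge t_*$,*
$$R_\alpha(t)\le\frac{\alpha}{\alpha-1}\exp\Big(1+|m|^2+|m'|^2+2\alpha^2\mathcal S-\frac{t-t_*}{T_*}\Big).$$
*In particular, $\tau_d(h,A)\le T_*$.*

**Remark:** The theorem covers the initial state and any past difference between the patterns. The coefficient $\Gamma$ does not depend on the dimension. The result concerns a single sample, not the whole trajectory.

## IV. PATTERNS THAT DELAY PRIVACY

### A. Mechanism of Storage

We certify that the process remains in a region by a Lyapunov function. Write $\mathcal G$ for the generator of the process plus $\partial_t$.

**Definition 3.** *(Trap) Let $\mathcal D$ be an open, spatially bounded, time-periodic set of points $(t,x)$, and let $0<\eta\le1/2$. It is an $\eta$-trap for $\mathcal G$ if some smooth function $\mathcal V>0$ with the same period satisfies*
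$$\mathcal G\mathcal V+\mathcal V<\eta\ \text{ on }\overline{\mathcal D},\qquad \mathcal V>1\ \text{ on }\partial\mathcal D,\qquad \mathcal V(0,x_*)<1\ \text{ for some }(0,x_*)\in\mathcal D .$$

**Lemma 2.** *(a) From every point of some ball, a diffusion stays in an $\eta$-trap until time $t$ with probability at least $c\,e^{-2\eta t}$, where $c>0$ does not depend on $t$.*

*(b) Suppose the dynamics commute with reflection in the boundary of an open half-space $\mathbb H$. Suppose that, from every point of some ball, the process stays in $\mathbb H$ until time $t$ with probability at least $c\,e^{-\eta' t}$. If $m\in\mathbb H$ and $m'$ is its mirror image, then $\mathrm{TV}(p_t,p'_t)\ge c'e^{-\eta' t}$ for some $c'>0$ and all $t$.*

Fine stripes in $F$ reduce the mobility across them. We need this classical homogenization result [17] in the following form.

**Lemma 3.** *Let $g$ be smooth and periodic. Near $\overline{\mathcal D}$, let $F=f(\Theta(x)/\delta)+F_1(x)$, where $f$ is smooth and 1-periodic, and $\Theta,F_1$ are smooth with $\nabla\Theta\ne0$. Branches of $\Theta$ may differ by multiples of $\delta$. Put*
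$$\nu^{-1}=\int_0^1e^f\int_0^1e^{-f},\qquad n=\frac{\nabla\Theta}{|\nabla\Theta|},\qquad \mathsf M=I-(1-\nu)nn^{\top},$$
$$\overline{\mathcal G}=\partial_t+\operatorname{div}(\mathsf M\nabla)+(g-x-\nabla F_1)\cdot\mathsf M\nabla .$$
*An $\eta$-trap for $\overline{\mathcal G}$ with the period of $g$ is an $\eta$-trap for (1) when $\delta$ is small enough.*

The next lemma supplies the rectifier. It treats two cases together:

- $d=1$, with $n=1$ and $\Lambda=\nu=1$;
- $d=2$, with $n=(1,1)/\sqrt2$ and $\Lambda=\operatorname{diag}(\nu,1)$ for some $0<\nu\le1$.

**Lemma 4.** *There are absolute constants $c_*,\mu_0,v_0>0$ and a smooth periodic function $\sigma$, with mean zero and $|\sigma|\le2$, such that the following holds. Let $0<\mu\le\mu_0$ and $v=c_*\mu^2\ell\ge v_0$, and put*
$$g(t)=\ell\sigma(\ell^2t)\,e_d/n_d,\qquad x_*=v\Lambda^{-1}n,\qquad \eta=e^{-v^2/(100\nu)} .$$
*Then $\{(x-x_*)\cdot\Lambda(x-x_*)<v^2/(9\nu)\}$ is an $\eta$-trap for*
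$$\mathcal G=\partial_t+\Delta+\big(g-\Lambda x+\mu\ell\sin(\ell\, n\cdot x)\,n\big)\cdot\nabla .$$
*The same holds if the sine term is deleted and $x_*$ is replaced by $0$.*

### B. Matching Bounds

**Theorem 2.** *There are absolute constants $c,A_0>0$ such that, for all $d\ge1$, $h>0$ and $A\ge A_0/\theta^2$,*
$$\tau_d(h,A)\ge\exp(c\,\Gamma_dA^2).$$
*The pattern can be chosen smooth and periodic, with mean zero.*

**Remark:** For $d=2$ the pattern acts only on the second coordinate, while the secret is stored in the first. Stripes weaken the restoring force in the first coordinate by a factor of order $e^{-h}$, and they do not obstruct the pattern. This is impossible for $d=1$.

**Theorem 3.** *For $d\ge3$ and $h$ below an absolute constant,*
$$\liminf_{A\to\infty}A^{-2}\log\tau_d(h,A)\ge\big(1-O(\sqrt h)\big)\Gamma,$$
*with an absolute implied constant. Hence the factor $1/8$ in $\Gamma$ cannot be reduced in Theorem 1.*

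**Remark:** The potential consists of two mirror-image screws, which a rotating pattern drives in opposite directions.

Theorems 1–3 give the following summary.

**Corollary 1.** *For every $d\ge1$ and $h>0$, all limit points of $A^{-2}\log\tau_d(h,A)$ as $A\to\infty$ lie in $[c\Gamma_d,\Gamma_d]$. Their size is as follows, where $\asymp$ hides absolute constants.*

| | $h\le1$ | $h\ge1$ |
|---|---|---|
| $d=1$ | $\asymp h^4$ | $\asymp1$ |
| $d=2$ | $\asymp h^4$ | $\asymp e^h$ |
| $d\ge3$ | $\asymp h^4$, and $\sim h^4/128$ as $h\to0$ | $\asymp e^h$ |

**Remark:** Since $\tau_1(h,A)\to\infty$ as $A\to\infty$, Lemma 2 of [1] is false for every $C>0$. Its proof alternates translations with diffusion steps, and assumes that each diffusion step preserves the current log-Sobolev constant. The result cited from [4] does not give this for an arbitrary current law. Our examples are nonconvex, so they do not affect the strongly convex setting of [1].

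## V. CONCLUSION

A bounded perturbation and a bounded pattern together can delay privacy for a time exponential in the squared amplitude of the pattern. We determined the exponent up to an absolute factor for all $h$ and $d$, and exactly in the limit $h\to0$ for $d\ge3$. The exact coefficient for fixed $h$ remains open. The prefactor $K$ in Theorem 1 involves a Harnack constant and is not intended for numerical calibration.

## APPENDIX

We use the parabolic Harnack inequality in the following form. It is Moser's theorem [18] for the measure $e^{-F}dx$ with a bounded drift; see [19, Theorem 4.13], and rescale to $r=1$.

**Proposition 1.** *There is $H=H(d,h)\geq 1$ with the following property. Suppose $\sup F-\inf F\le h$, and $u>0$ solves*
$$\partial_tu=e^F\operatorname{div}(e^{-F}\nabla u)+b\cdot\nabla u\tag{2}$$
*on $[t-2r^2,t]\times B(x,2r)$, where $|b|\le1/r$. Then $u(t-r^2,x')\le Hu(t,x'')$ whenever $|x'-x|,|x''-x|\le r$.*

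Constants $K$ may change from line to line. They never depend on $A$, $F$ or $g$.

### A. Proof for Lemma 1

Add a constant to $F$ so that $|e^F-1|\le\theta$. Put $a=g-z$, so that $\dot z=\kappa a$, $|z|\le A$ and $|a|\le2A$. Since $|g|^2=|a|^2+|z|^2+\kappa^{-1}\frac d{dt}|z|^2$, integration gives
$$\int_0^\infty\kappa e^{-\kappa t}|a(S-t)|^2dt\le A^2-|z(S)|^2\le A^2.\tag{3}$$

Below, $a$ and $z$ are evaluated at time $S-t$, and $y=x-z$. Thus $\partial_ty=\kappa a$, and $u$ solves (2) with $b=a-y$. The function $\phi=s\log u$ satisfies
$$\partial_t\phi=e^F\operatorname{div}(e^{-F}\nabla\phi)+s|\nabla\phi|^2+b\cdot\nabla\phi .$$

*Step 1: the weight.* Choose $\kappa'\in[\kappa/2,\kappa)$ such that $\Gamma e^{(\kappa-\kappa')(T+1)}\le\Gamma+\varepsilon/4$. For $0\le t\le T+1$, define
$$\gamma=\frac{4Q}{1-4sQ}e^{-\kappa't},\qquad q=\frac{\gamma}{1+s\gamma},\qquad k=s+\frac1{\lambda\gamma},\qquad Y=\frac y{1+s\gamma}.$$
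Then $0<\gamma\le1$, with strict inequality if $s=-1$. Also $q(0)=4Q$, $q>0$, $k>0$, $k'>0$ and $qy=\gamma Y$. Put
$$\omega=\phi-\frac q2|y|^2,\qquad G=\frac1k\log\int e^{k\omega-F}dx,\qquad \rho=e^{k(\omega-G)} .$$
Let $\langle\cdot\rangle$ denote expectation under the probability measure $\rho e^{-F}dx$. The function $\phi$ and its first two spatial derivatives are bounded, so the Gaussian weight justifies the integrations by parts below. The hypothesis on $f$ gives $G(0)\le K$.

*Step 2: differentiation.* We have $G'=\langle\partial_t\omega\rangle+k'k^{-2}\langle\log\rho\rangle$, and
$$\langle e^F\operatorname{div}(e^{-F}\nabla\phi)\rangle=-k\langle\nabla\omega\cdot\nabla\phi\rangle,\qquad \nabla\phi=\nabla\omega+\gamma Y,$$
$$\partial_t\Big(\frac q2|y|^2\Big)=-\frac{\kappa'}2\gamma|Y|^2+\kappa\gamma\,a\cdot Y .$$
Put $B=b+(2s-k)\gamma Y$. Since $b+s\gamma Y=a-Y$ and $1+1/\lambda=2/\theta^2$, we have $B=a-2Y/\theta^2$. Collecting terms gives
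$$G'=\Big\langle-\frac{|\nabla\omega|^2}{\lambda\gamma}+B\cdot\nabla\omega+\lambda\gamma\,a\cdot Y-\Big(1-\frac{\kappa'}2\Big)\gamma|Y|^2\Big\rangle+\frac{k'}{k^2}\langle\log\rho\rangle.\tag{4}$$

*Step 3: two estimates.* First,
$$\langle e^FB\cdot\nabla\omega\rangle=\frac1k\int B\cdot\nabla\rho\,dx=-\frac1k\int\rho\operatorname{div}B\,dx\le K .$$
Therefore $\langle B\cdot\nabla\omega\rangle\le\theta\langle|B||\nabla\omega|\rangle+K$.

Second, we use Jensen's inequality and the Gagliardo–Nirenberg inequality $\int\rho^{1+2/d}\le K(\int\rho)^{2/d}\int|\nabla\sqrt\rho|^2$. They give
$$\langle\log\rho\rangle\le\tfrac d2\log\langle\rho^{2/d}\rangle\le\tfrac d2\log\big(K\langle|\nabla\omega|^2\rangle\big).$$
So, for any $\iota\in(0,1/2]$, the last term of (4) is at most $\iota\langle|\nabla\omega|^2\rangle+K_\iota$.

*Step 4: completing the square.* Since $\lambda\gamma\le1$,
$$-\Big(\frac1{\lambda\gamma}-\iota\Big)|\nabla\omega|^2+\theta|B||\nabla\omega|\le\frac{\theta^2\lambda\gamma}4|B|^2+\iota|B|^2 .$$
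The identities $\theta^2\lambda/4=\Gamma\kappa$ and $\lambda/\theta^2=1-\kappa/2$ give
$$\frac{\theta^2\lambda\gamma}4|B|^2=\Gamma\kappa\gamma|a|^2-\lambda\gamma\,a\cdot Y+\Big(1-\frac\kappa2\Big)\gamma|Y|^2 .$$
The cross term cancels the one in (4), leaving
$$G'\le\Gamma\kappa\gamma|a|^2-\frac{\kappa-\kappa'}2\gamma\langle|Y|^2\rangle+\iota\langle|B|^2\rangle+K_\iota .$$
Now $|B|^2\le8A^2+8\theta^{-4}|Y|^2$. Choose $\iota$ so small that the $|Y|^2$ terms have a nonpositive sum on $[0,T+1]$, and $8\iota(T+1)\le\varepsilon/4$. By (3),
$$G(t)\le(\Gamma+\varepsilon/2)A^2+K,\qquad 0\le t\le T+1.\tag{5}$$

*Step 5: a pointwise bound.* Since $q\le(e^{\kappa t/2}-1)^{-1}$, we can choose $T_0(h,\varepsilon)\ge2$ so that $q\le\varepsilon/2$ for $t\ge T_0-1$.

Fix $x$, and let $y=x-z(S-T)$, $r=(2+2A+|y|)^{-1}$ and $t'=T+sr^2$. On $B(x,2r)$ we have $|b|\le1/r$. By the definition of $G$, some $x'\in B(x,r)$ satisfies
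$$\omega(t',x')\le G(t')+K\log(2/r).$$
Moreover $|x'-z(S-t')|\le|y|+1$. For either sign $s$, Proposition 1 gives $\phi(T,x)\le\phi(t',x')+\log H$. Hence
$$\phi(T,x)\le(\Gamma+\varepsilon/2)A^2+\tfrac\varepsilon4(|y|+1)^2+K\log(4+4A+2|y|)+K .$$
The logarithmic term is at most $\frac\varepsilon2(A^2+|y|^2)+K$, which proves the lemma. ∎

### B. Proof for Theorem 1

We may assume $\varepsilon\le1/16$. We prove the result with $\varepsilon$ multiplied by a constant depending on $h$, which suffices.

*Step 1: overlap.* Let $f$ be a test function with $\sup f<1$. Fix $t_0\le1$, and suppose that $u(t_0,z(S-t_0))\ge1/2$. Given $x$, put $y=x-z(S-2t_0)$ and
$$D=|x-z(S-t_0)|\le|y|+2At_0,\qquad N=2+\lceil D^2/t_0+t_0(2A+D+2)^2\rceil .$$
Apply Proposition 1 successively $N$ times, with $r=\sqrt{t_0/N}$, along the segment from $z(S-t_0)$ to $x$. This is allowed because $D/N\le r$ and $|b|\le2A+D+2\le1/r$ on the balls used. We obtain
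$$-\log u(2t_0,x)\le\log2+N\log H\le K_0\big(1+t_0A^2+|y|^2/t_0\big),$$
where $K_0=K_0(d,h)$.

Fix $t_0$ with $K_0t_0\le\varepsilon$, and put $L=T_0+2t_0$. Apply Lemma 1, with $s=-1$ and $Q=K_0/t_0$, to the test function $e^{K_0+\varepsilon A^2}u(2t_0,\cdot)$. This gives
$$u(L,x)\ge\exp\big(-M-\varepsilon|x-z(S-L)|^2\big),\qquad M=(\Gamma+2\varepsilon)A^2+K,$$
where we take $K\ge1$.

The supposition above holds for either $f$ or $1-f$. So two transition laws over a block of length $L$, started at displacements $y,y'$ from the baseline, satisfy
$$\mathrm{TV}\le1-e^{-M-\varepsilon\Sigma},\qquad\Sigma=|y|^2+|y'|^2.\tag{6}$$

*Step 2: return to the baseline.* Apply Lemma 1, with $s=1$ and $T=L$, to test functions increasing to $e^{|x-z(S)|^2/8}$. Enlarge $K$ if necessary. By Jensen's inequality, the displacement $y_+$ after one block satisfies
$$\mathbb E|y_+|^2\le|y|^2/2+8M.\tag{7}$$

*Step 3: contraction.* We follow the proof of Harris' theorem in [20]. After time $t_*$, couple the two processes maximally on each block, and keep them together once they agree. Put
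$$\delta=e^{-(1+64\varepsilon)M},\qquad J=\mathbf 1_{x\ne x'}\Big(1+\frac{\delta\Sigma}{32M}\Big).$$
Consider a block that starts with $x\neq x'$.

- If $\Sigma\le64M$, then (6) and (7) give $\mathbb EJ_+\le1-\delta/2+\delta\Sigma/(64M)\le(1-\delta/2)J$.
- If $\Sigma>64M$, then $\mathbb E\Sigma_+\le3\Sigma/4$ and $J-1>2\delta$. Hence $\mathbb EJ_+\le J-(J-1)/4\le(1-\delta/6)J$.

Start the coupling at the first multiple of $L$ that is at least $t_*$. At that time $\mathbb E\Sigma\le K(1+A^2+|m|^2+|m'|^2)$, by (7) applied to each process with its own baseline. Therefore
$$\mathrm{TV}(p_t,p_t')\le\exp\Big(K(1+A^2+|m|^2+|m'|^2)-\frac{t-t_*}{T_1}\Big)\tag{8}$$
with $T_1=6L/\delta$.

*Step 4: the scalar improvement.* For $d=1$, we show that (8) also holds with $T_1=K(1+A)e^{A^2}$.

Run $x$ and $x'$ independently. Then TV is at most the probability that they do not meet during $[t_*,t]$. By symmetry, it suffices to treat the event that $x<x'$ throughout this interval.

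Let $Z^-$ have the noise and initial value of $x$, but the constant pattern $-A$. Let $Z^+$ have those of $x'$, but the constant pattern $A$. By comparison, $Z^-\le x$ and $x'\le Z^+$. So on this event the pair $(Z^-,Z^+)$ avoids $E=\{z^-\ge z^+\}$ during $[t_*,t]$.

The pair is reversible. By [2] and tensorization, its invariant law $\pi$ has spectral gap at least $e^{-h}$. Gaussian comparison gives
$$\pi(E)\ge e^{-2h}\,\mathbb P\big(\mathcal N(0,1)\ge\sqrt2A\big)\ge\frac{e^{-A^2}}{K(1+A)} .$$
A function $\psi$ that vanishes on $E$ has $\operatorname{Var}_\pi\psi\ge\pi(E)\,\pi(\psi^2)$. Hence the stationary pair avoids $E$ during $[t_*,t]$ with probability at most $\exp(-e^{-h}\pi(E)(t-t_*))$.

The actual initial density has $L^{5/4}(\pi)$ norm at most $\exp(K(1+A^2+m^2+m'^2))$. Hölder's inequality now gives the claim.

*Step 5: Rényi divergence.* The Cameron–Martin formula and data processing give $R_{\alpha'}(t)\le\alpha'\mathcal S$ for all $\alpha'>1$. Let $r=dp_t/dp'_t$. Since $r^\alpha-r\le\alpha(r-1)_+r^{\alpha-1}$, the Cauchy–Schwarz inequality gives
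$$(\alpha-1)R_\alpha\le\int(r^\alpha-r)\,dp_t'\le\alpha\,\mathrm{TV}^{1/2}e^{(\alpha-1)R_{2\alpha-1}}\le\alpha\,\mathrm{TV}^{1/2}e^{2\alpha^2\mathcal S}.$$
Finally, $\mathrm{TV}^{1/2}\le\mathrm{TV}^{1/j}$ for $j=(K+2)(1+A^2)$. Substituting (8) proves the stated bound with time constant $jT_1$. Its polynomial factors in $A$ are absorbed by $Ke^{\varepsilon A^2}$. ∎

### C. Proof for Lemma 2

(a) Put $\psi=1-\mathcal V$. On $\overline{\mathcal D}$,
$$(\mathcal G+2\eta)\psi\ge(1-2\eta)\mathcal V+\eta>0 .$$
Thus $e^{2\eta t}\psi(t,x_t)$, stopped on leaving $\mathcal D$, is a submartingale. Since $\psi\le1$ in $\mathcal D$ and $\psi<0$ on its boundary, the survival probability is at least $e^{-2\eta t}\psi(0,x)$. Near $x_*$, $\psi(0,\cdot)$ is bounded below by a positive constant.

(b) Let $U_t(x)$ be the probability of staying in $\mathbb H$ until time $t$. By the reflection principle,
$$p_t(\mathbb H)-p_t'(\mathbb H)=\int_{\mathbb H}(p_0-p_0')\,U_t\,dx .$$
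The Gaussian densities satisfy $p_0>p_0'$ on $\mathbb H$. Restricting the integral to the given ball proves the claim. ∎

### D. Proof for Lemma 3

Write $\zeta=\Theta/\delta$ and $b=g-x-\nabla F_1$. Let $\chi$ be periodic with $1+\chi'=e^f/\int_0^1e^f$. Given the function $\mathcal V$ of the trap, put
$$\mathcal V^\delta=\mathcal V+\delta\mathcal V_1(t,x,\zeta)+\delta^2\mathcal V_2(t,x,\zeta),\qquad \mathcal V_1=\chi(\zeta)\frac{\nabla\Theta\cdot\nabla\mathcal V}{|\nabla\Theta|^2}.$$
The leading part of $\nabla\mathcal V^\delta$ is $J=\nabla\mathcal V+\chi'nn^\top\nabla\mathcal V$. Since $e^{-f}\nabla\Theta\cdot J$ does not depend on $\zeta$, the term of order $\delta^{-1}$ in $\mathcal G\mathcal V^\delta$ vanishes. The term of order one is
$$\partial_t\mathcal V+\operatorname{div}_xJ+b\cdot J+e^f\partial_\zeta\Big(e^{-f}\big[\nabla\Theta\cdot\nabla_x\mathcal V_1+|\nabla\Theta|^2\partial_\zeta\mathcal V_2\big]\Big).$$

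Average in $\zeta$ with weight proportional to $e^{-f}$. The last term averages to zero, and $J$ averages to $\mathsf M\nabla\mathcal V$. So the whole expression averages to $\overline{\mathcal G}\mathcal V$. This is the solvability condition for a periodic $\mathcal V_2$ that makes the expression equal to $\overline{\mathcal G}\mathcal V$.

With this choice, $\mathcal V^\delta\to\mathcal V$ and $\mathcal G\mathcal V^\delta\to\overline{\mathcal G}\mathcal V$ uniformly on $\overline{\mathcal D}$. The strict inequalities in Definition 3 persist by compactness and periodicity. ∎

### E. Proof for Lemma 4

All implied constants in this proof are absolute.

*Step 1: the waveform.* Consider the square wave equal to $2$ on one third of its period and to $-1$ on the rest. It has mean zero, while $\sigma/(1+\sigma^2)$ has mean $-1/5$. Smooth it slightly, keeping the first mean zero and the second negative.

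Let $w$ be the periodic solution of $w'=(1-i\sigma)w-1$. Comparing equations gives
$$\|w-(1-i\sigma)^{-1}\|_\infty\le\|\sigma'\|_\infty .$$
After slowing $\sigma$ down sufficiently, $\operatorname{Im}w$ therefore has negative mean. Fix this $\sigma$, and call that mean $-2c_*$.

*Step 2: the corrector.* Choose periodic functions $w_2,w_0$ with
$$w_2'=(4-2i\sigma)w_2-w/2,\qquad w_0'=c_*+\tfrac12\operatorname{Im}w .$$
Define
$$\chi(s,\zeta)=\mu\operatorname{Im}\big(w(s)e^{i\zeta}\big)+\mu^2\big[\operatorname{Im}\big(w_2(s)e^{2i\zeta}\big)+w_0(s)\big].$$
Using $\sin\zeta\,\operatorname{Re}(we^{i\zeta})=\frac12\operatorname{Im}(we^{2i\zeta})-\frac12\operatorname{Im}w$, substitution gives
$$\mu\sin\zeta+\big[\partial_s+\partial_\zeta^2+(\sigma+\mu\sin\zeta)\partial_\zeta\big]\chi=c_*\mu^2+O(\mu^3).\tag{9}$$
Also $|\chi|+|\partial_\zeta\chi|=O(\mu)$.

*Step 3: the Lyapunov function.* Take $v_0$ large enough that $\ell\ge1$. Put
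$$\Phi=x-x_*-\int_0^tg+\ell^{-1}\chi(\ell^2t,\ell\,n\cdot x)\,n,\qquad \mathcal E=\tfrac12\Phi\cdot\Lambda\Phi,\qquad N=|\Lambda\Phi| .$$
Then $\Phi$ is time-periodic, $\Phi=x-x_*+O(1)$, and $\nabla\Phi=I+O(\mu)$. By (9),
$$\mathcal G\Phi=-\Lambda x+vn+O(\mu v+\mu|\Lambda x|)=-\Lambda\Phi+O(\mu N+\mu v+1).$$
Let $\mathcal V=\exp(\mathcal E/2-v^2/(64\nu))$. For $\mu_0$ small,
$$\frac{\mathcal G\mathcal V}{\mathcal V}=\frac12\mathcal G\mathcal E+\frac14|\nabla\mathcal E|^2\le-\frac{N^2}8+O(\mu^2v^2+1).$$
Take $\mu_0$ small and $v_0$ large.

- If $N\ge v/10$, then $\mathcal G\mathcal V+\mathcal V\le0$.
- If $N<v/10$, then $\mathcal E\le N^2/(2\nu)\le v^2/(200\nu)$. Hence $\mathcal G\mathcal V+\mathcal V\le v^2e^{(1/400-1/64)v^2/\nu}<\eta$.

On the boundary, $\sqrt{2\mathcal E}\ge v/(3\sqrt\nu)-O(1)>v/(4\sqrt\nu)$, so $\mathcal V>1$. At $x_*$ we have $\mathcal E=O(1)$, so $\mathcal V<1$.

Without the sine term, the same estimates hold with $\chi=0$ and $x_*=0$. ∎

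### F. Proof for Theorem 2

Take $\mu=\min(\mu_0,h/4)$ and $\ell=A/3$ in Lemma 4. Then $|g|\le A$ and $v\asymp\theta^2A$. In particular $v\ge v_0$ if $A_0$ is large. We also use Pinsker's inequality, $R_\alpha\ge2\,\mathrm{TV}^2$.

*Dimension one.* Let $F$ be $\mu\cos(\ell x)$ times a smooth cutoff with values in $[0,1]$, which vanishes for $x\le v/3$ and equals one for $x\ge2v/3$. This pair is admissible. By Lemma 4, both $(-v/3,v/3)$ and $(2v/3,4v/3)$ are $\eta$-traps.

Two independent copies of the process, started in suitable balls in these traps, stay ordered until time $t$ with probability at least $c\,e^{-4\eta t}$. Apply Lemma 2(b) to the pair, with the reflection that exchanges the copies. For any $m<m'$, this gives
$$2\,\mathrm{TV}(p_t,p_t')\ge\mathrm{TV}(p_t\otimes p_t',\,p_t'\otimes p_t)\ge c'e^{-4\eta t}.$$
Hence $\tau_1\ge1/(8\eta)\ge e^{v^2/200}$. Since $\theta^4\asymp\Gamma_1$, the claim follows.

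*Dimension two.* Choose a smooth, even, 1-periodic $f$ with values in $[0,h-2\mu]$, taking each extreme value on a third of the period. The constant $\nu\le1$ of Lemma 3 then satisfies
$$\nu^{-1}\ge e^{h-2\mu}/9\ge c/(1-\theta^2).$$
Let $|\cdot|_*$ be a smooth even function equal to $|\cdot|$ outside $[-1,1]$. Put
$$F(x)=f(x_1/\delta)+\mu\cos\Big(\frac{\ell}{\sqrt2}\big(|x_1/\sqrt\nu|_*+x_2\big)\Big).$$
Then $(F,g)$ is admissible, and the dynamics commute with $x_1\mapsto-x_1$.

Here $\mathsf M=\operatorname{diag}(\nu,1)$. In the coordinates $(x_1/\sqrt\nu,x_2)$, the operator $\overline{\mathcal G}$ equals the operator of Lemma 4 wherever the first coordinate exceeds one. The trap of Lemma 4 lies in this region, because its first coordinate exceeds $(1/\sqrt2-1/3)v/\nu$.

By Lemma 3, it is a trap for (1) when $\delta$ is small. Lemma 2 then gives
$$\tau_2\ge\frac1{4\eta}\ge e^{v^2/(200\nu)}\ge e^{c\Gamma A^2}.$$
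For $d>2$, add independent Ornstein–Uhlenbeck coordinates. ∎

### G. Proof for Theorem 3

It suffices to treat $d=3$. Implied constants are absolute, $\theta$ is small, and $A$ is large depending on $\theta$. Use cylindrical coordinates $(x_1,r,\vartheta)$ about the first axis, and put
$$\varrho=\theta A,\qquad U=\sqrt{1-\theta^2}\,A,\qquad v=\theta^2A/2 .$$
Let $z_\circ(t)$ move at speed $U$, with increasing $\vartheta$, on the circle $x_1=0$, $r=\varrho$. The pattern $g=\dot z_\circ+z_\circ$ has $|g|=A$.

Choose a smooth 1-periodic $f$ with values in $[0,h]$, close in $L^1$ to a square wave with equal halves. The square wave has $\nu=1-\theta^2$, so we may arrange $1-\nu=\theta^2+O(\theta^3)$.

Put $\Theta=|x_1|_*-\varrho\vartheta$, and take $\delta$ with $2\pi\varrho/\delta$ an integer. Let $F$ be $f(\Theta/\delta)$ times a cutoff in $r$ with values in $[0,1]$, which vanishes near the axis and equals one for $r\ge\varrho/2$. This pair is admissible, and the dynamics commute with $x_1\mapsto-x_1$.

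Define
$$\Phi=x-(1-v/U)z_\circ-ve_1,\qquad\mathcal D=\{|\Phi|<v-2\}.$$
On $\mathcal D$ we have $x_1>2$ and $|x-z_\circ|\le3v=O(\theta\varrho)$. Hence $n=(e_1-\dot z_\circ/U)/\sqrt2+O(\theta)$ there. With $b=g-x=\dot z_\circ-(x-z_\circ)$, this gives
$$\mathsf Mb=b+v\,(e_1-\dot z_\circ/U)+O(\theta v),\qquad \operatorname{div}\mathsf M=O(\theta^2/\varrho).$$
Since $|vz_\circ/U|=O(\theta v)$, it follows that $\overline{\mathcal G}\Phi=-\Phi+O(\theta v)$.

Now take
$$\mathcal V=\exp\Big(\frac{1-\sqrt\theta}2\big(|\Phi|^2-(v-3)^2\big)\Big).$$
This exceeds one on $\partial\mathcal D$ and is less than one where $\Phi=0$. Because $\mathsf M\le I$,
$$\frac{\overline{\mathcal G}\mathcal V}{\mathcal V}\le(1-\sqrt\theta)\big(-\sqrt\theta\,|\Phi|^2+O(\theta v^2)\big)\qquad\text{on }\overline{\mathcal D}.$$
Thus $\overline{\mathcal G}\mathcal V+\mathcal V\le0$ unless $|\Phi|^2=O(\sqrt\theta\,v^2)$. So $\mathcal D$ is an $\eta$-trap for $\overline{\mathcal G}$ with
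$$\eta=\exp\big(-(1-O(\sqrt\theta))\,v^2/2\big).$$
Lemmas 3 and 2 give $\tau_3\ge1/(4\eta)$. Since $v^2/2=(1-\theta^2)\Gamma A^2$, the theorem follows. ∎
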